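# On data-driven MPC with horizons beyond persistency of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven model predictive control (MPC) scheme of Berberich et al. (2021b) for horizons at which its Hankel matrix cannot span all system trajectories. With $N$ samples and $m$ inputs, the existing guarantees require a horizon $L<N/(m+1)$. We consider stabilization of the origin under polyhedral constraints, using noise-free data from a stationary experiment with i.i.d. sub-Gaussian excitation on a stable or pre-stabilized plant. We prove that, with high probability, the unmodified scheme stabilizes a given compact set of initial conditions in the interior of the stabilizable set for all but a bounded number of horizons $L\le\theta N$, for any fixed $\theta<1$. The same holds for every horizon with $c\log N\le N-L\le N/(c\log N)$. In this second range, the closed loop is nearly optimal for single-input systems, whereas it can be arbitrarily suboptimal with two inputs. For Gaussian excitation and bounded constraints, a matching lower bound shows that the longest usable horizon is $N-\Theta(\log N)$.

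## 1. Introduction

Many data-driven MPC schemes predict with linear combinations of the columns of a Hankel matrix (Coulson et al., 2019; Berberich et al., 2021a). Their analysis starts from the result of Willems et al. (2005) that these columns span all system trajectories if the input is persistently exciting. On this basis, Berberich et al. (2021b) design terminal ingredients for an extended state of $l$ past samples and prove closed-loop stability. Their Theorem 8 assumes excitation of order $L+l+n$, where $n$ is the system order, and hence
$$N\ge(m+1)(L+l+n)-1 .$$
Excitation of an order exceeding the horizon is also assumed in the later analyses without terminal ingredients (Bongard et al., 2023) and with noisy data (Yang et al., 2026). The required order can be lowered slightly (Yu et al., 2021). However, spanning all trajectories requires rank $m(L+l)+n$ (Markovsky and Dörfler, 2023), so no argument that relies on it reaches $L\ge N/(m+1)$.

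In this paper, we determine how far the horizon can be increased. Beyond this threshold, the shifted candidate solution of the usual stability proof is in general not spanned by the data. Nevertheless, we obtain the following results for stabilization of the origin with noise-free data.

- For arbitrary data that span all initial conditions, the number of horizons which are not locally stabilizing is bounded in terms of the optimal cost (Theorem 5).
- For a stationary random experiment on a stable or pre-stabilized plant, all but a bounded number of horizons $L\le\theta N$, $\theta<1$, are stabilizing under polyhedral constraints, with high probability (Theorem 8). This holds on any given compact set from which the origin can be reached in bounded time.
- In the same setting, every horizon with $c\log N\le N-L\le N/(c\log N)$ is stabilizing. For $m=1$, the closed-loop cost approaches the constrained infinite-horizon optimum, although the Hankel matrix may have only $O(\log L)$ columns (Theorem 10).
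- For Gaussian excitation and bounded constraints, a gap $N-L$ of order $\log N$ is necessary, whatever the terminal ingredients (Theorem 13).

O'Dwyer et al. (2023) and Alsalti et al. (2024) reduce the data requirement by replacing the deep Hankel matrix with a predictor assembled from short segments or from a kernel representation. These schemes need fewer samples than the one studied here, and their predictors again contain all trajectories. Liu and Jansson (2026) examine whether parameter uncertainty in a fitted ARX model changes the applied input. In contrast, we keep the original optimization problem and analyze it when most trajectories are missing. We are not aware of earlier closed-loop guarantees for random data in this regime.

Section 2 introduces the setting. Section 3 contains the closed-loop guarantees and the lower bound. Section 4 provides two examples, and Section 5 concludes the paper.

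*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\dagger$ for the pseudoinverse. Intervals of time indices contain only integers, and $w_{[a,b]}$ stacks $w_a,\dots,w_b$. The letter $c$ denotes positive constants which may change from line to line. These constants, and those in $O(\cdot)$, never depend on $N$ or $L$.

## 2. Preliminaries

### 2.1 System and MPC scheme

We consider the controllable and observable system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$. Let $l\ge1$ be an upper bound on its lag. We write $w_k=(u_k,y_k)$ and call $\xi_t=w_{[t-l,t-1]}$ the extended state.

We denote by $\mathcal B_T$ the space of trajectories on $[-l,T-1]$. Thus $\mathcal B_0$ is the space of extended states, and all statements about $\xi$ refer to this space. Further, $\mathcal F_T$ is the space of trajectories on $\mathbb Z$ that vanish outside $[-l-n,T-1]$. We use two standard facts. Trajectories that agree on $l$ consecutive samples can be concatenated there. Moreover, by controllability, the elements of $\mathcal B_T$ can be extended linearly to elements of $\mathcal F_{T+n}$.

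Given data $\{w^d_k\}_{k=-l}^{N-l-1}$ and a horizon $L\in[l,N-l]$, the Hankel matrix of depth $L+l$ has
$$M:=N-L-l+1$$
columns and block rows $H_k:=[\,w^d_k\ \cdots\ w^d_{k+M-1}\,]$. After scaling $u$ and $y$ such that the positive definite cost weights are identities, the scheme of Berberich et al. (2021b) solves
$$
\begin{aligned}
\min_{\alpha,\bar w}\quad&\sum_{k=0}^{L-1}|\bar w_k|^2+\bar\xi_L^\top P\bar\xi_L\\
\text{s.t.}\quad&\bar w_k=H_k\alpha,\quad k\in[-l,L-1],\\
&\bar w_{[-l,-1]}=\xi_t,\quad \bar\xi_L=\bar w_{[L-l,L-1]}\in\Xi_f,\\
&\bar w_k\in\mathbb W:=\mathbb U\times\mathbb Y,\quad k\in[0,L-1],
\end{aligned}\tag{2}
$$
and applies the first input of the unique optimal trajectory.

**Assumption 1.** The set $\mathbb W$ is a possibly unbounded polyhedron, $\Xi_f$ is closed and convex, and both contain the origin in their interior. The terminal ingredients $P\succeq0$ and $\Xi_f$ are fixed independently of $N$ and $L$.

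Assumption 1 holds throughout. It admits the terminal ingredients of Berberich et al. (2021b, Proposition 10), but we do not need their invariance and decrease conditions.

### 2.2 Random experiment

**Assumption 2.** The data are a segment of the stationary trajectory generated by $u^d_k=K_0x^d_k+Ee_k$, where $A+BK_0$ is Schur and $E$ is invertible. The entries of $e_k\in\mathbb R^m$, $k\in\mathbb Z$, are i.i.d. and sub-Gaussian, with mean zero and variance one.

For stable plants, we can take $K_0=0$, which includes uniform, binary, and Gaussian open-loop inputs. The scheme (2) uses neither $K_0$ nor $E$.

Under Assumption 2, we have $w^d=g*e$ with an exponentially decaying impulse response $g$. Let $\hat g(\omega)=\sum_kg_k\mathrm e^{-\mathrm i\omega k}$, and let $\mathcal H$ be the space of square-summable trajectories on $\mathbb Z$. For $w\in\mathcal H$, the signal $v_k=E^{-1}(u_k-K_0x_k)$ is a linear function of $w_{[k-l,k]}$, and $w=g*v$. Hence $v\mapsto w$ is an isomorphism from $\ell^2$ onto $\mathcal H$, and
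$$s(\omega):=\|\hat g(\omega)\|_F^2$$
is positive, even, and rational in $\mathrm e^{\mathrm i\omega}$. We define
$$\|w\|_*^2:=\frac1{2\pi}\int_{-\pi}^{\pi}s\,|\hat v|^2\,d\omega,\qquad \Gamma_k:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\hat g\hat g^*}{s}\,\mathrm e^{\mathrm i\omega k}\,d\omega . \tag{3}$$
The norm $\|\cdot\|_*$ is shift invariant and equivalent to the $\ell^2$-norm of $w$. For $m=1$, the two norms are equal. By Fourier inversion, the functional $w\mapsto\lambda^\top w_j$ is represented in the associated inner product by the trajectory $(\Gamma_{k-j}\lambda)_{k\in\mathbb Z}$.

### 2.3 Problem setting

A trajectory is *admissible* if $w_k\in\mathbb W$ at all of its times $k\ge0$. Let $\mathcal X_T$ be the polyhedron of extended states having an admissible continuation with $w_k=0$ for $k\ge T$. We fix $r>0$ such that $\mathbb W$, $\Xi_f$, and $\mathcal X_n$ each contain the ball of radius $r$ around the origin.

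The union $\mathcal X:=\bigcup_T\mathcal X_T$ is the set of all extended states that can be steered to the origin asymptotically under the constraints. In the following, $\mathcal K$ is a compact subset of some $\mathcal X_T$. By convexity, any compact subset of the interior of $\mathcal X$ qualifies. For a stable plant without output constraints, $\mathcal K$ can be any compact set.

**Definition 3.** A horizon $L$ is *locally stabilizing* if (2) is feasible near the origin and the origin is locally exponentially stable in closed loop. It is *stabilizing on $\mathcal K$* if, in addition, for every $\xi_0\in\mathcal K$, Problem (2) is feasible at all times, the constraints are satisfied, and $\xi_t\to0$.

Our goal is to find out which horizons have these properties for a given data length $N$.

## 3. Data-driven MPC without persistency of excitation

We begin with a result for arbitrary data (Section 3.1) and then describe the trajectories spanned by random data (Section 3.2). This leads to guarantees for horizons proportional to $N$ (Section 3.3) and close to $N$ (Section 3.4). The lower bound follows in Section 3.5.

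### 3.1 Guarantees for arbitrary data

We fix the data and vary the horizon. For $L\in[0,N-l]$, let $\mathcal V_L\subseteq\mathcal B_L$ be the image of the Hankel matrix of depth $L+l$. Reducing the depth by one adds one column. Therefore:

> Deleting either the first or the last sample maps $\mathcal V_L$ into $\mathcal V_{L-1}$.

Let $F_L(\xi)$ be the optimal cost of (2) without terminal cost and terminal constraint. Deleting the last sample shows $0\le F_{L-1}\le F_L$. We define
$$\Delta_L:=F_L-F_{L-l},\qquad d:=\frac1{2l(1+\|P\|)} .$$
Wherever $F_{\bar L}$ is finite, telescoping gives
$$\sum_{L=l}^{\bar L}\Delta_L\le l\,F_{\bar L}. \tag{4}$$
The next lemma is a relaxed dynamic programming argument, compare Grüne and Rantzer (2008).

**Lemma 4.** Suppose $F_L(\xi_t)<\infty$ and $\Delta_L(\xi_t)\le\min\{r^2,d|\xi_t|^2\}$ along the closed loop for $t\in[0,\tau-1]$. Then, (2) is feasible at these times and
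$$F_{L-l}(\xi_\tau)+\frac12\sum_{t=0}^{\tau-1}|w_t|^2\le F_{L-l}(\xi_0)+\frac12|\xi_0|^2 . \tag{5}$$

**Proof.** The first $L-l$ steps of the minimizer for $F_L(\xi_t)$ cost at least $F_{L-l}(\xi_t)$. Hence, it satisfies $|\bar\xi_L|^2\le\Delta_L(\xi_t)\le r^2$. It is thus feasible for (2), with cost at most $F_L(\xi_t)+\|P\|\Delta_L(\xi_t)$. Deleting the first sample of the optimal trajectory of (2), we obtain
$$|w_t|^2+F_{L-1}(\xi_{t+1})\le F_L(\xi_t)+\|P\|\Delta_L(\xi_t).$$
Since $F_{L-l}\le F_{L-1}$, this implies
$$|w_t|^2+F_{L-l}(\xi_{t+1})\le F_{L-l}(\xi_t)+\frac1{2l}|\xi_t|^2 .$$
We sum over $t$ and use $\sum_{t<\tau}|\xi_t|^2\le l\big(|\xi_0|^2+\sum_{t<\tau}|w_t|^2\big)$. $\square$

Let $F_L^0$ and $\Delta_L^0$ denote the same functions without the constraints $\bar w_k\in\mathbb W$. When finite on $\mathcal B_0$, they are positive semidefinite quadratic forms.

**Theorem 5.** Let the data be any trajectory of (1). Suppose every $\xi\in\mathcal B_0$ is the initial condition of an element of $\mathcal V_{\bar L}$. Then, all but at most
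$$2l^2(1+\|P\|)\operatorname{trace}F^0_{\bar L}$$
horizons $L\in[l,\bar L]$ satisfy $\Delta_L^0(\xi)\le d|\xi|^2$ and are locally stabilizing.

**Proof.** By (4), at most $(l/d)\operatorname{trace}F^0_{\bar L}$ horizons have $\operatorname{trace}\Delta_L^0>d$. For any other horizon, we apply Lemma 4 to (2) without the constraint sets $\mathbb W$ and $\Xi_f$, i.e., with $r=\infty$. The resulting closed loop is linear and its trajectories are square summable, so it is exponentially stable. Its optimal predictions are linear in $\xi_t$. They therefore satisfy the omitted constraints near the origin, where the two closed loops coincide. $\square$

Thus, a quadratic bound on the optimal cost, as in Berberich et al. (2021b, Assumption 7), replaces persistency of excitation for local stability, up to a limited number of exceptional horizons.

### 3.2 Trajectories spanned by random data

From now on, Assumption 2 holds. Let $\Sigma_i:=\mathbb E\,w^d_i(w^d_0)^\top$, and let $S:=[\operatorname{trace}\Sigma_{a-b}]_{a,b=0}^{M-1}$ be the Toeplitz matrix with symbol $s$. Both $\|S\|$ and $\|S^{-1}\|$ are bounded uniformly in $M$. We define
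$$G:=\sum_{k=0}^{L-1}H_k^\top H_k,\qquad \|\alpha\|_*^2:=M\alpha^\top S\alpha,\qquad \hat\Gamma_{k,j}:=\frac1MH_kS^{-1}H_j^\top ,$$
where $H_k$ is given for all $k\in\mathbb Z$ by the stationary process. Further, let $\chi_T$ be the maximum of $\|\hat\Gamma_{k,j}-\Gamma_{k-j}\|$ over $k\in[-l,L+T]$ and $j\in[-l,T-1]\cup\{k\}$. Finally, we set
$$\Theta_T:=\sum_{k=0}^{L-1}\sum_{j=-l}^{T-1}\|\hat\Gamma_{k,j}\|^2 .$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a vector $e$ with independent, centered, uniformly sub-Gaussian entries, it states that
$$\mathbb P\big(|e^\top Ze-\mathbb E\,e^\top Ze|>t\big)\le2\exp\Big(-\frac1c\min\Big\{\frac{t^2}{\|Z\|_F^2},\frac t{\|Z\|}\Big\}\Big). \tag{6}$$
By truncation, it extends to infinite sequences $e$ and operators $Z$ of finite rank.

**Lemma 6.** For any $T\ge0$ and $\eta>0$, there exists $c$ such that

i) $\mathbb P(\chi_T>\eta)\le cN\mathrm e^{-M/c}$ and $\mathbb E\,\Theta_T\le cN/M$,

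ii) $\mathbb P(\|G/L-S\|>\eta)\le cN\mathrm e^{-L/(cM)}$.

**Proof.** i) The Fourier coefficients $s_i$ of $s$ and $\tilde s_i$ of $1/s$ decay exponentially. Let $\tilde S:=[\tilde s_{a-b}]_{a,b=0}^{M-1}$. The entries of $I-S\tilde S$ are $\sum_{i\notin[0,M-1]}s_{a-i}\tilde s_{i-b}$, and hence $\|S^{-1}-\tilde S\|_F=O(1)$. We have
$$\mathbb E\,\hat\Gamma_{k,j}=\frac1M\sum_{a,b}(S^{-1})_{ab}\,\Sigma_{k-j+a-b}.$$
Since $\sum_{a,b}\|\Sigma_{k-j+a-b}\|^2=O(M)$, replacing $S^{-1}$ by $\tilde S$ changes this expression by $O(M^{-1/2})$. After the replacement, it equals
$$\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)\tilde s_i\,\Sigma_{k-j+i}=\Gamma_{k-j}+O(1/M).$$
Both estimates are uniform in $k$ and $j$.

Each entry of $M\hat\Gamma_{k,j}$ is a quadratic form in $e$ with $\|Z\|=O(1)$ and $\operatorname{rank}Z\le M$. Thus, (6) yields
$$\mathbb P(\|\hat\Gamma_{k,j}-\Gamma_{k-j}\|>\eta)\le c\,\mathrm e^{-M/c},\qquad \mathbb E\|\hat\Gamma_{k,j}-\Gamma_{k-j}\|^2\le c/M .$$
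Part i) follows from a union bound and $\sum_k\|\Gamma_k\|^2<\infty$.

ii) We may assume that $M/L$ is small, since the claim is otherwise trivial for large $c$. For an interval $\mathcal I$, let $\tilde w$ equal $w^d$ on $\mathcal I$ and zero elsewhere. Define the symmetric Toeplitz matrix $G_{\mathcal I}$ by
$$\alpha^\top G_{\mathcal I}\alpha=\sum_{k\in\mathbb Z}\Big|\sum_{j=0}^{M-1}\alpha_j\tilde w_{k+j}\Big|^2 .$$
Considering the terms with $k<0$ and $k\ge L$ gives
$$0\preceq G_{[0,L+M-2]}-G\preceq G_{[0,M-2]}+G_{[L,L+M-2]} .$$
Moreover, $\|\mathbb EG_{\mathcal I}-|\mathcal I|S\|\le\sum_i|i\,s_i|=O(1)$. It therefore suffices to show $\|G_{\mathcal I}-\mathbb EG_{\mathcal I}\|\le\eta L/4$ for these three intervals.

This norm is at most the supremum norm of the symbol, a trigonometric polynomial of degree less than $M$. By Bernstein's inequality, the supremum norm is at most twice the maximum modulus over $8M$ equidistant frequencies. At each frequency, the symbol is a centered quadratic form in $e$ with $\|Z\|=O(M)$ and $\|Z\|_F^2=O(LM)$. We conclude by (6) with $t=\eta L/8$ and a union bound. $\square$

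Estimates like Part ii) are known in system identification, compare Djehiche et al. (2021). We now use Part i) to reproduce trajectories from the data, exactly at first and approximately afterwards.

**Lemma 7.** Let $\mathcal F\subset\mathcal H$ be a finite-dimensional subspace, $T_0\ge0$, and $\eta>0$. There exist $T\ge T_0$, $\eta'>0$, and $c$ such that, whenever $\chi_T\le\eta'$, there is a linear map $\mathcal F\ni w\mapsto\alpha$ with

i) $H_k\alpha=w_k$ for $k\in[-l,T_0-1]$,

ii) $|H_k\alpha-w_k|\le\eta\|w\|_*$ for $k\in[-l,L-1]$,

iii) $\|\alpha\|_*\le(1+\eta)\|w\|_*$ and $\alpha^\top G\alpha\le c\,\Theta_T\|w\|_*^2$.

**Proof.** Let $\mathbf\Gamma_T$ and $\hat{\mathbf\Gamma}_T$ have blocks $\Gamma_{k-j}$ and $\hat\Gamma_{k,j}$, respectively, for $k,j\in[-l,T-1]$. The restriction map $\mathcal H\to\mathcal B_T$ is onto, and its product with its adjoint is $\mathbf\Gamma_T$. Hence $\mathbf\Gamma_T$ has image $\mathcal B_T$. The image of $\hat{\mathbf\Gamma}_T$ is contained in $\mathcal B_T$. Therefore, it equals $\mathcal B_T$ for small $\chi_T$, and $\hat{\mathbf\Gamma}_T^\dagger\to\mathbf\Gamma_T^\dagger$ as $\chi_T\to0$. For $z\in\mathcal B_T$, the minimum-norm formula gives
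$$
\begin{aligned}
\min\{\|w\|_*^2: w\in\mathcal H,\ w_{[-l,T-1]}=z\}&=z^\top\mathbf\Gamma_T^\dagger z,\\
\min\{\|\alpha\|_*^2: H_k\alpha=z_k,\ k\in[-l,T-1]\}&=z^\top\hat{\mathbf\Gamma}_T^\dagger z .
\end{aligned}\tag{7}
$$

Given $w\in\mathcal F$, let $z=w_{[-l,T-1]}$. The first minimizer in (7) has entries $\sum_j\Gamma_{k-j}\lambda_j$ with $\lambda=\mathbf\Gamma_T^\dagger z$. It is the orthogonal projection $\Pi_Tw$ of $w$ onto the span of the trajectories representing the samples at times $-l,\dots,T-1$. These subspaces increase with $T$. Hence $\Pi_Tw$ converges in $\mathcal H$, and its limit agrees with $w$ at all times $k\ge-l$. Since $\mathcal F$ is finite-dimensional, we can fix $T\ge T_0$ such that
$$\sup_{k\ge-l}|(\Pi_Tw-w)_k|\le\frac\eta2\|w\|_*\quad\text{for all }w\in\mathcal F .$$

Let $\alpha$ be the second minimizer in (7). Then $H_k\alpha=\sum_j\hat\Gamma_{k,j}\hat\lambda_j$ with $\hat\lambda=\hat{\mathbf\Gamma}_T^\dagger z$. Part i) holds by construction. For small $\eta'$, comparing this expression with $\Pi_Tw$ proves ii). The first bound in iii) follows from (7), and the second from the Cauchy–Schwarz inequality. $\square$

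### 3.3 Horizons proportional to the data length

We will use Hoffman's (1952) bound: the solution set of a fixed system of linear equalities and inequalities, as long as it is nonempty, depends Lipschitz continuously on the right-hand side in the Hausdorff distance.

**Theorem 8.** Suppose Assumptions 1 and 2 hold. For any $\mathcal K$ and $\theta,\delta\in(0,1)$, there exists $c$ such that, for every $N$, with probability at least $1-\delta$, all but at most $c$ horizons $L\le\theta N$ are stabilizing on $\mathcal K$.

**Proof.** It suffices to consider large $N$. Let $\bar L:=\lfloor\theta N\rfloor$. For this horizon, $N/M$ is bounded.

*Step 1: Candidate trajectories.* Consider a polytope contained in some $\mathcal X_T$. By taking convex combinations of trajectories for its vertices, we find admissible extensions in $\mathcal F_T$ of all its points with uniformly bounded norm. We apply Lemma 7 with horizon $\bar L$ to $\mathcal F_{T+n}$, with $T_0=T$ and a small $\eta$. By Lemma 6 i) and Markov's inequality, the following holds with probability at least $1-\delta/2$.

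(a) Each $\xi$ in the polytope is the initial condition of an admissible $b(\xi)\in\mathcal V_{\bar L}$ with $|b(\xi)|\le c$ and $|b_k(\xi)|\le r/2$ for $k\ge T$.

(b) Each $z\in\mathcal B_T$ extends to an element of $\mathcal V_{\bar L}$ of norm at most $c|z|$.

We first use this for a polytope containing $\mathcal K$. This gives a constant $\gamma>0$ with $F_{\bar L}(\xi)+|\xi|^2/2\le\gamma$ on $\mathcal K$. Next, we fix $T\ge l\lceil\gamma/r^2\rceil+n$ with $\mathcal K\subseteq\mathcal X_T$, and use it for
$$\mathcal P:=\{\xi\in\mathcal X_T:\ \|\xi\|_\infty\le2\sqrt\gamma\}\supseteq\mathcal K .$$
We work on the intersection of the two events and discard the horizons $L<T+l$.

*Step 2: The functions $F_L$, $L\in[T,\bar L]$, are uniformly Lipschitz on $\mathcal P$.* Let $\xi,\xi'\in\mathcal P$ be distinct, and let $w$ be optimal for $F_L(\xi)$. By Hoffman's bound, there is an admissible $z'\in\mathcal B_T$ starting from $\xi'$ with $|z'-w_{[-l,T-1]}|\le c|\xi-\xi'|$. By (b), this difference extends to some $h\in\mathcal V_L$ with $|h|\le c_1|\xi-\xi'|$.

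Set $\mu:=2c_1|\xi-\xi'|/r$. If $\mu\le1$, then
$$w':=(1-\mu)(w+h)+\mu\,b(\xi')\in\mathcal V_L$$
starts from $\xi'$ and is admissible. For $k<T$, this follows from convexity. For $k\ge T$, it follows from $|b_k(\xi')+(1-\mu)h_k/\mu|\le r$. Since $|w|\le c$ and $|w'-w|\le c|\xi-\xi'|$, we obtain
$$F_L(\xi')\le F_L(\xi)+c|\xi-\xi'| .$$
If $\mu>1$, the same inequality follows from (a).

*Step 3: Exceptional horizons.* By (b), $F^0_{\bar L}(\xi)\le c|\xi|^2$. Hence, there is a constant $\rho>0$ such that $F_L(\xi)=F_L^0(\xi)$ for $|\xi|\le\rho$ and all $L\le\bar L$. We discard the boundedly many exceptional horizons of Theorem 5.

Let $\zeta:=\min\{r^2,d\rho^2\}$. By Step 2, there is a finite subset of $\mathcal P$, independent of $N$ and $L$, such that $\Delta_L\le\zeta/2$ on this subset implies $\Delta_L\le\zeta$ on $\mathcal P$. By (4) and (a), only boundedly many horizons violate the first inequality, and we discard them too. Each remaining horizon is locally stabilizing and satisfies
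$$\Delta_L(\xi)\le\min\{r^2,d|\xi|^2\}\quad\text{on }\mathcal P .$$

*Step 4: Closed loop.* Let $\xi_0\in\mathcal K$ and suppose $\xi_0,\dots,\xi_{\tau-1}\in\mathcal P$. Lemma 4 gives
$$F_{L-l}(\xi_\tau)\le\gamma,\qquad\sum_{t<\tau}|w_t|^2\le2\gamma,\qquad|\xi_\tau|^2\le4\gamma .$$
Among the first $\lceil\gamma/r^2\rceil$ disjoint blocks of $l$ predicted samples of the minimizer for $F_{L-l}(\xi_\tau)$, one has norm at most $r$ and thus lies in $\mathcal X_n$. Hence $\xi_\tau\in\mathcal X_T$, and so $\xi_\tau\in\mathcal P$. By induction, (2) is always feasible, and the closed-loop trajectory is admissible and square summable. $\square$

Since $\theta<1$ is arbitrary, the fraction of horizons that are stabilizing on $\mathcal K$ tends to one in probability as $N\to\infty$. Persistency of excitation accounts for a fraction $1/(m+1)$.

### 3.4 Horizons close to the data length

For $M\ll L$, we can identify the controller and remove the exceptional horizons. For $\xi\in\mathcal X$, consider
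$$V(\xi):=\min\{\|w\|_*^2:\ w\in\mathcal H\text{ admissible},\ w_{[-l,-1]}=\xi\} \tag{8}$$
with unique minimizer $w^*(\xi)$. We call the receding-horizon implementation of (8) the *limit loop*. It stays in $\mathcal X$, since $w_k^*(\xi)\to0$. Near the origin, the constraints in (8) are inactive. There, the input is $K_\infty\xi$, where $K_\infty$ consists of the first $m$ rows of $[\,\Gamma_l\ \cdots\ \Gamma_1\,]\mathbf\Gamma_0^\dagger$. We write $J_\infty(\xi)$ for the minimum of $\sum_{k\ge0}|w_k|^2$ over all admissible continuations of $\xi$.

**Lemma 9.** The limit loop converges to the origin from any $\xi_0\in\mathcal X$. In particular, $K_\infty$ is stabilizing. If $m=1$, the cost of the limit loop is $J_\infty(\xi_0)$.

**Proof.** Let $w^t$ be the minimizer at time $t$, indexed by absolute time. It is feasible at time $t+1$, and the norm is shift invariant. Since $w^{t+1}$ is the element of least norm in a convex set containing $w^t$,
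$$\|w^{t+1}-w^t\|_*^2\le V(\xi_t)-V(\xi_{t+1}).$$
Hence $V(\xi_t)$ is nonincreasing and $\|w^{t+1}-w^t\|_*\to0$.

Fix $\mu>0$. As the $w^t$ are bounded in $\ell^2$, there exists $T$ such that each $w^t$ has an extended state of norm at most $\mu$ at some time $t+j$, $j\in[0,T]$. For large $t$, the trajectories $w^t$ and $w^{t+j}$ are close, so $|\xi_{t+j}|\le2\mu$. Thus $\liminf_t|\xi_t|=0$. Since $V(\xi)\le c|\xi|^2$ near the origin and $|\xi|^2\le cV(\xi)$, monotonicity of $V(\xi_t)$ gives $\xi_t\to0$.

For $m=1$, the objective in (8) is $\sum_{k\in\mathbb Z}|w_k|^2$. Given $\xi$, the past and the future can be chosen independently. The future of $w^*(\xi)$ is therefore optimal for $J_\infty(\xi)$, and the limit loop follows it by the principle of optimality. $\square$

Without constraints, the first claim corresponds to the classical stability of Yule–Walker predictors (Whittle, 1963), here for the spectral density $\hat g\hat g^*/s$.

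**Theorem 10.** Suppose Assumptions 1 and 2 hold. For any $\mathcal K$ and $\varepsilon>0$, there exists $c$ such that, for every $N\ge2$, with probability at least $1-1/N$, all horizons with
$$c\log N\le N-L\le\frac N{c\log N} \tag{9}$$
have the following properties:

i) $L$ is stabilizing on $\mathcal K$,

ii) near the origin, $u_t=K\xi_t$ with $\|K-K_\infty\|\le\varepsilon$,

iii) if $m=1$, then $\sum_{t\ge0}|w_t|^2\le J_\infty(\xi_0)+\varepsilon$ for all $\xi_0\in\mathcal K$.

**Proof.** We show that there exist $T$ and $\eta>0$ such that i)–iii) hold for all $N$, $L$, and data with
$$\chi_T\le\eta,\qquad\|G/L-S\|\le\eta,\qquad M/L\le\eta . \tag{10}$$
This suffices: for large $c$, Lemma 6 shows that (10) fails with probability at most $N^{-2}$ for each horizon in (9).

Suppose no such $T,\eta$ exist. Then, there is a sequence of problems, indexed by $\nu$, each of which satisfies (10) with $T=\nu$, $\eta=1/\nu$ and violates one of i)–iii). Along this sequence, $L\to\infty$, any fixed instance of Lemma 7 eventually applies, and, uniformly in $\alpha$,
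$$\frac ML\,\alpha^\top G\alpha=(1+o(1))\|\alpha\|_*^2 . \tag{11}$$

*Step 1: One time step.* Let $\xi^\nu\to\xi$ within a fixed $\mathcal X_{T_1}$. We claim that (2) is eventually feasible at $\xi^\nu$, that its optimal trajectories converge to $w^*:=w^*(\xi)$ at each time $k\ge-l$, and that the successor states eventually lie in a fixed $\mathcal X_{T_2}$.

Choose $T_0$ with $|w_k^*|\le r/4$ for $k\ge T_0$. By Hoffman's bound, there are admissible $z^\nu\in\mathcal B_{T_0}$ starting from $\xi^\nu$ with $z^\nu\to w^*_{[-l,T_0-1]}$. We extend the differences linearly to $\mathcal F_{T_0+n}$ and add them to $w^*$. This gives trajectories $w^\nu\to w^*$ in a fixed finite-dimensional subspace. They agree with $z^\nu$ on $[-l,T_0-1]$ and eventually satisfy $|w^\nu_k|\le r/2$ for $k\ge T_0$. Their extended states at time $L$ tend to zero.

Lemma 7 with a small tolerance turns the $w^\nu$ into feasible points of (2) with terminal cost at most $\|P\|r^2$. Since the tolerance is arbitrary, (11) shows that the optimal coefficients $\alpha^\nu$ satisfy
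$$\limsup_\nu\|\alpha^\nu\|_*^2\le V(\xi).$$

By (7), the optimal trajectories are bounded on each finite interval. Let $\bar w$ be a pointwise limit along a subsequence. It is admissible and starts from $\xi$. Again by (7), each of its initial segments has an extension in $\mathcal H$ with squared norm at most $V(\xi)$. A weak limit of these extensions agrees with $\bar w$ at all times $k\ge-l$ and is optimal for (8). It thus equals $w^*$, which proves convergence.

Finally, the extended state of $w^*$ has norm less than $r$ at some time $T'\ge1$. The same eventually holds for the optimal trajectories of (2), so we can take $T_2=T'+n$.

*Step 2: Behavior near the origin.* Consider (2) without $\mathbb W$ and $\Xi_f$. Lemma 7 for $\mathcal F_n$ and (11) show that its optimal coefficients satisfy $\|\alpha\|_*\le c|\xi|$. Hence
$$|H_k\alpha|\le\|\hat\Gamma_{k,k}\|^{1/2}\|\alpha\|_*\le c|\xi|,\qquad k\in[-l,L-1].$$
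On a ball independent of $\nu$, the constraints are therefore inactive and the feedback is linear, say $K^\nu\xi$. Applying Step 1 to a basis of $\mathcal B_0$ consisting of small vectors gives $K^\nu\to K_\infty$. Thus ii) holds for large $\nu$.

Moreover, a quadratic Lyapunov function for $K_\infty$ is also one for $K^\nu$ if $\nu$ is large. Hence, on a neighborhood of the origin independent of $\nu$, the closed loop converges exponentially, with cost at most $c|\xi|^2$.

*Step 3: Closed loop.* For large $\nu$, the violation must therefore occur in i) or iii) at some $\xi_0^\nu\in\mathcal K$. We pass to a subsequence with $\xi_0^\nu\to\xi_0$. By induction using Step 1, on any finite time interval the closed loops are eventually feasible and converge to the limit loop from $\xi_0$.

By Lemma 9, the limit loop enters every neighborhood of the origin. By Step 2, the closed loops for large $\nu$ are then always feasible and converge to the origin, and their costs tend to that of the limit loop. For $m=1$, this cost is $J_\infty(\xi_0)$. We have $J_\infty(\xi_0)\le\liminf_\nu J_\infty(\xi_0^\nu)$ by Fatou's lemma, applied to pointwise convergent optimal trajectories. This contradicts the choice of $\xi_0^\nu$. $\square$

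The proof also shows that the predicted cost is asymptotic to $(L/M)V(\xi)$. Thus, the predictions are far from optimal, since they contain a long tail of small fluctuations. The cost of this tail weights $\alpha$ with the spectrum $s$. For a single input, this weighting is exactly the infinite-horizon cost, for any $K_0$ and $E$. This is why the first predicted input is nearly optimal.

**Corollary 11.** Suppose Assumptions 1 and 2 hold. For any $\delta\in(0,1)$, there exists $c$ such that, with probability at least $1-\delta$, all but $c\log N$ horizons in $[l,N-l]$ are locally stabilizing.

**Proof.** Let $N$ be large. Theorem 10 covers the range (9), and there are $O(\log N)$ longer horizons. Let $\bar L$ be the shortest horizon in (9), for which $N/M=O(\log N)$. Lemma 7 for $\mathcal F_n$, Lemma 6 i), and Markov's inequality give $\operatorname{trace}F^0_{\bar L}\le c\log N$ with probability at least $1-\delta/2$. Theorem 5 then covers the horizons $L\le\bar L$. $\square$

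For noisy data, Berberich et al. (2021b, Remark 11) propose adding a slack variable and a regularization to (2). Indeed, if noise gives the Hankel matrix full row rank, then (2) returns the zero input, however small the noise is. In the range (9), local stability requires no such modification. We show this under the condition $pl=n$ of their design procedure.

**Proposition 12.** Suppose Assumptions 1 and 2 hold and $pl=n$. Let the recorded outputs be perturbed by i.i.d. $\mathcal N(0,\sigma^2I)$ noise independent of $e$, and let the online measurements be exact. There exists $\sigma_0>0$ such that, for each $\sigma\le\sigma_0$ and a suitable $c$, all horizons in (9) are locally stabilizing with probability at least $1-1/N$.

**Proof.** The proof of Lemma 6 applies with $\hat g\hat g^*$ replaced by $\hat g\hat g^*+\sigma^2\operatorname{diag}(0,I)$ and $s$ by the trace of this matrix. The resulting $\Gamma_k^\sigma$ tend to $\Gamma_k$ as $\sigma\to0$. Since $pl=n$, we have $\mathcal B_0=\mathbb R^{(m+p)l}$ and $\mathbf\Gamma_0\succ0$.

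Let $\alpha^\top G_P\alpha$ be the cost in (2), and let $H_-$ stack $H_{-l},\dots,H_{-1}$. Suppose (10) holds for the noisy data with $T=1$ and small $\eta$. Then $\|H_k\|^2\le cM$ for $k\in[-l,L-1]$, and so $\|G_P/L-S\|\le c\eta$. It follows that
$$\frac LM H_kG_P^{-1}H_j^\top=\Gamma^\sigma_{k-j}+O(\eta),\qquad k,j\in[-l,0].$$
Near the origin, (2) is therefore feasible and has the solution
$$\bar w_0=H_0G_P^{-1}H_-^\top\big(H_-G_P^{-1}H_-^\top\big)^{-1}\xi .$$
The resulting gain is arbitrarily close to the stabilizing gain $K_\infty$ for small $\sigma$ and $\eta$. The probability bound follows as in Theorem 10. $\square$

### 3.5 A lower bound on the data length

We now show that the logarithmic gap on the left of (9) cannot be removed.

**Theorem 13.** Suppose Assumption 2 holds with Gaussian $e$. Suppose further that $\mathbb W$ is bounded, or that $\mathbb U$ is bounded and $K_0=0$. There exists $c$ such that, for each $\kappa\in(0,1/2]$, the following holds with probability tending to one as $N\to\infty$. For all horizons $L\ge N-\kappa\log N$ and all terminal ingredients, Problem (2) is infeasible whenever $|\xi|^2>c\kappa$.

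**Proof.** Since $F_L$ increases with $L$, it suffices to consider $M=\lceil\kappa\log N\rceil$ and to omit the terminal constraint. For large $N$, we have $M\le2\kappa\log N\le\log N$.

The sum $\sum_j\alpha_je_{k+j}$ is a fixed linear function of $\bar w_{[k-l,k]}$, and of $\bar u_k$ alone if $K_0=0$. Hence, there is a constant $b$ such that every feasible $\alpha$ satisfies
$$\Big|\sum_{j=0}^{M-1}\alpha_je_{k+j}\Big|\le b,\qquad k\in[l,L-1].$$
Taking the first component at times $k=l,l+M,\dots$, we obtain $|a_i^\top\alpha|\le b$ for at least $N/(2\log N)$ independent standard Gaussian vectors $a_i\in\mathbb R^M$.

We use a net argument for Gaussian polytopes, compare Gluskin (1989). For a fixed unit vector $\alpha$ and large $N$, we have $\mathbb P(|a_i^\top\alpha|>\sqrt{\log N})\ge N^{-0.6}$. Thus
$$\mathbb P\Big(\max_i|a_i^\top\alpha|\le\sqrt{\log N}\Big)\le\exp(-N^{0.3}).$$
The unit sphere has a $1/6$-net with at most $13^M\le N^3$ points. By Gaussian concentration, $\max_i|a_i|\le3\sqrt{\log N}$ with probability at least $1-1/N$. Therefore, with probability tending to one,
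$$\max_i|a_i^\top\alpha|\ge\tfrac12\sqrt{\log N}\,|\alpha|\quad\text{for all }\alpha .$$
Every feasible $\alpha$ then satisfies $|\alpha|^2\le4b^2/\log N$.

By the ergodic theorem, $\sum_{k=-l}^{-1}\|H_k\|_F^2\le2lM\operatorname{trace}\Sigma_0$ with probability tending to one. The initial condition in (2) thus implies $|\xi|^2\le16\,b^2l\,\kappa\operatorname{trace}\Sigma_0$. $\square$

In the setting of Theorem 13, fix any $\mathcal K$ containing a nonzero point. Theorems 10 and 13 show that, with probability tending to one, the longest horizon which is stabilizing on $\mathcal K$ is $N-\Theta(\log N)$.

## 4. Examples

We first show that the exceptional horizons in Theorem 5 cannot be avoided for arbitrary data. Consider $y_{k+1}=y_k+u_k$ with $l=1$ and the data $w^d_{-1}=(1,0)$, $w_k^d=(0,1)$ for $k\ge0$. For $\bar L\le N-2$, every initial condition is spanned, and
$$F^0_{\bar L}(\xi)=\bar L\,(u_{-1}+y_{-1})^2 .$$
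All predicted inputs are zero, so none of the $\bar L$ horizons is locally stabilizing, for any terminal ingredients. Since $\operatorname{trace}F^0_{\bar L}=2\bar L$, the linear dependence on the trace in Theorem 5 is the best possible.

Next, we show that Theorem 10 iii) requires $m=1$. Consider the unconstrained system
$$x_{k+1}=ax_k+u_{1,k},\qquad y_{1,k}=x_k,\qquad y_{2,k}=\beta u_{2,k},$$
with $a\in(0,1)$, $l=1$, $K_0=0$, and $E=I$. Here, $s(\omega)=2+\beta^2+|\mathrm e^{\mathrm i\omega}-a|^{-2}$, and
$$\|w\|_*^2=\sum_{k\in\mathbb Z}\big((2+\beta^2)u_{1,k}^2+y_{1,k}^2\big)+\frac1{2\pi}\int_{-\pi}^\pi s\,|\hat u_2|^2\,d\omega .$$
The two channels decouple in (8). In the first channel, $K_\infty$ is the linear quadratic regulator for the input weight $2+\beta^2$ instead of $1$, and its gain tends to zero as $\beta\to\infty$.

Starting from $x_0=1$ with the second channel at rest, the cost of the limit loop thus tends to $1/(1-a^2)$. In contrast, the deadbeat input shows $J_\infty\le1+a^2$. The ratio is unbounded as $a\to1$. By Theorem 10 ii), the scheme (2) can therefore be arbitrarily suboptimal in the range (9), although it is stabilizing.

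## 5. Conclusion

We analyzed data-driven MPC for stabilization of the origin with a Hankel matrix that does not span all system trajectories. For a stationary random experiment, all but a vanishing fraction of the horizons are stabilizing on a given set $\mathcal K$, and $L+O(\log L)$ samples suffice in place of about $(m+1)L$. This order of the gap is optimal for Gaussian excitation and bounded constraints. For single-input systems, the same amount of data gives nearly optimal performance.

Our guarantees are probabilistic and concern initial conditions in $\mathcal K$. Unlike the result under persistency of excitation, they do not cover every feasible initial condition. It remains open whether the exceptional horizons in Theorem 8 can be removed, and whether single-input optimality persists when $L/N$ tends to a limit in $(1/2,1)$.
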